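# A Worst-Case Halting Criterion and Cruise Controllers with Positive Speed Bounds for Automated Vehicles on Roads of Variable Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Theodosis and Papageorgiou designed decentralized cruise controllers that render a system of lane-free vehicles forward complete on roads of variable width, but may bring vehicles to a halt. We determine, up to a null set, the initial states from which halting can be avoided in all corridors whose boundary slopes obey a given bound. We then design a decentralized controller, with a common clock and local memory but no communication, that is forward complete on the whole state space. From the states that pass the criterion, it also keeps all speeds bounded away from zero and, for equal set-points, makes the longitudinal speeds converge to the set-point. On a smaller set, a static locally Lipschitz feedback avoids halting for almost every initial state. In a bottleneck whose two walls converge strictly through the width of a single file, an open set of states leads to a halt under every safe controller.

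## 1. Introduction

Automated vehicles on a lane-free road must avoid each other, respect the road boundaries and a speed limit, and move forward. These constraints make the state space an open set. Cruise controllers that keep the state in this set were obtained in [2], [3] for straight roads and are surveyed in [4].

Individual curved corridors and individual speed set-points were treated by Karafyllis, Theodosis and Papageorgiou [1]. Using a Lyapunov-like condition, they proved that their closed-loop system is forward complete [1, Theorem 2]. Their theorem gives no positive lower bound for the speeds, and they show by an example that vehicles can halt. Convergence of the speeds is proved for straight corridors and equal set-points [1, Theorem 3]. On the basis of simulations they state that the initial conditions leading to a halt have measure zero, and they leave criteria for halting to future work.

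Deadlock has been studied extensively for robots on prescribed paths. O'Donnell and Lozano-Pérez [5] exclude it by enlarging the collision region in the coordination space. Gregoire, Bonnabel and de La Fortelle [6] prove liveness under acyclic priorities. Instability of deadlock as a source of liveness appears in [7] and in the decentralized design [8], which assumes that conflicts can be resolved by speed changes and that crossing angles are bounded away from zero. A centralized deadlock-free design for straight corridors is given in [9]. In the setting of [1], however, a vehicle knows neither the road ahead nor the paths of its neighbors, and paths may merge tangentially and infinitely often.

This paper strengthens Theorem 2 of [1] by adding progress to safety. Let $\Omega$ be the state space of [1] and let $\Gamma$ bound the slopes of the corridor boundaries. We define an explicit set $\Omega_\Gamma\subseteq\Omega$, with $\Omega_0=\Omega$, by attaching two caps to each collision ellipse. Our controller has the following properties (Theorem 2):

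- the closed-loop system is forward complete on all of $\Omega$;
- from every initial state in $\Omega_\Gamma$, the speeds and the clearances between vehicles have positive lower bounds and the inputs are bounded;
- from these states, no vehicle lags more than a bounded distance behind uniform motion at the smallest set-point;
- from these states and for equal set-points, the longitudinal speeds converge to the set-point, even with infinitely many bottlenecks.

The set $\Omega_\Gamma$ is optimal up to a null set: for almost every state outside it, some corridors with slopes at most $\Gamma$ make halting unavoidable (Theorem 1). The same theorem shows that the measure-zero statement of [1] fails on $\Omega$, for every safe controller.

The controller of Theorem 2 needs only local measurements of the kind used in [1]. Unlike the controller of [1], it also uses a common clock and local memory. We therefore give a static locally Lipschitz feedback as well. On a smaller state space, it guarantees a positive average speed for almost every initial state (Theorem 3).

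Besides the ideas of [5], [6], [7], the design uses constant time headways [10], relaxation to a gap-dependent speed [11], barrier inequalities [12] and sampling of a discontinuous rule [13]. The proof of Theorem 3 is a volume argument in the spirit of Rantzer [14].

Section 2 contains the halting criterion and Section 3 the controllers. Section 4 gives examples. Theorems 2 and 3 are proved in Section 5, and Section 6 concludes.

**Notation.**

* $r^+=\max(r,0)$, and a minimum over an empty set is $+\infty$.
* $\mathbf 1_B$ is the indicator function of a set $B$.
* "Null" and "almost every" refer to Lebesgue measure.

## 2. A Criterion for Halting

As in [1], we consider $n\ge2$ vehicles described by

$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=u_i,\qquad \dot v_i=F_i. \tag{2.1}$$

This is the kinematic bicycle model with position $z_i=(x_i,y_i)$, orientation $\theta_i$, speed $v_i$ and inputs $u_i,F_i$. The speed limit $v_{\max}$, the orientation bound $\varphi\in(0,\pi/2)$ and the set-points $v_i^*$ satisfy

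$$0<v_-:=\min_i v_i^*\le v_+:=\max_i v_i^*<v_{\max}\cos\varphi. \tag{2.2}$$

Vehicle $i$ moves in the corridor $\alpha_i(x)<y<\beta_i(x)$. For $\Gamma\in[0,\tan\varphi)$, we call the corridors *$\Gamma$-admissible* if $\alpha_i,\beta_i\in C^2(\mathbb R)$ and, for some constants $r_{\min},r_{\max}$,

$$0<r_{\min}\le\beta_i-\alpha_i\le r_{\max},\qquad |\alpha_i'|\le\Gamma,\qquad |\beta_i'|\le\Gamma. \tag{2.3}$$

Every family of corridors allowed in [1] is $\Gamma$-admissible for some such $\Gamma$.

Given $p_{i,j}=p_{j,i}>0$ and $L_{i,j}=L_{j,i}>0$, let $d_{i,j}=\sqrt{(x_i-x_j)^2+p_{i,j}(y_i-y_j)^2}$. The state $w\in\mathbb R^{4n}$ must satisfy

$$0<v_i<v_{\max},\qquad |\theta_i|<\varphi,\qquad d_{i,j}>L_{i,j}\qquad\text{for all } i\text{ and } j\ne i. \tag{2.4}$$

The state space $\Omega$ consists of the vectors that satisfy (2.4) and have each vehicle inside its corridor.

A *safe trajectory* is a solution of (2.1), for some locally integrable inputs, that lies in $\Omega$ for all $t\ge0$. Vehicle $i$ *halts* if $x_i(t)$ is bounded. In that case $\int_0^\infty v_i\,dt<\infty$, so $v_i$ has no positive lower bound.

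Fix a pair $\{i,j\}$ and omit its indices. Let $E=\{(a,b):a^2+pb^2\le L^2\}$ be its collision ellipse. For $\gamma\ge0$ put

$$Y=L\sqrt{p^{-1}+\gamma^2},\qquad X=\frac{\gamma L^2}{Y},\qquad Z=\frac{L^2}{pY}. \tag{2.5}$$

Then $X^2+pZ^2=L^2$ and $Y=Z+\gamma X$. Let $D^\gamma$ be the convex hull of $E$ and the points $(0,\pm Y)$. These compact sets increase continuously with $\gamma$, and $D^0=E$.

For $\gamma>0$, the tangents from $(0,\pm Y)$ to $E$ have slopes $\pm\gamma$ and touch $E$ at $(\pm X,\pm Z)$. Hence $D^\gamma=\{(a,b):|a|\le\ell^\gamma(b)\}$, where

$$\ell^\gamma(b)=\begin{cases}\sqrt{L^2-pb^2},&|b|\le Z,\\ (Y-|b|)/\gamma,&|b|\ge Z.\end{cases} \tag{2.6}$$

The function $\ell^\gamma$ is even and $C^1$ on $\mathbb R$, with $\ell^\gamma\le L$ and $|(\ell^\gamma)'|\le1/\gamma$. Define

$$\Omega_\Gamma=\{w\in\Omega:\ z_j-z_i\notin D^\Gamma_{i,j}\ \text{ for all } i\ne j\}. \tag{2.7}$$

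**Theorem 1:** *Let $\Gamma\in(0,\tan\varphi)$.*

*(a) Suppose that $w$ satisfies (2.4) and that $z_j-z_i$ lies in the interior of $D^\Gamma_{i,j}$ for some pair. Then there are $\Gamma$-admissible corridors with $w\in\Omega$, and a neighborhood of $w$ in $\Omega$, such that $i$ and $j$ halt along every safe trajectory starting in this neighborhood.*

*(b) Let $\Gamma$-admissible corridors be given. Suppose that vehicles $i$ and $j$ share the boundaries $\alpha,\beta$ and that, for some $\hat x$,*

$$\beta(\hat x)-\alpha(\hat x)=L_{i,j}/\sqrt{p_{i,j}},\qquad \beta'(\hat x)<0<\alpha'(\hat x).$$

*Then there is a non-empty open subset of $\Omega$ from which $i$ and $j$ halt along every safe trajectory.*

**Discussion of Theorem 1:**

- The theorem covers all controllers, including centralized ones that know the whole road. On the roads of part (b), the initial conditions leading to a halt thus have positive measure, also for the controller of [1].
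- Theorem 2 below gives the converse of (a). The two results decide whether halting can be avoided in all $\Gamma$-admissible corridors, except on the null set where some $z_j-z_i$ lies on $\partial D^\Gamma_{i,j}$.
- The criterion concerns the worst corridors. On a particular road, some states outside $\Omega_\Gamma$ may allow all vehicles to proceed.
- The corridors constructed for (a) have bounded boundary functions with bounded second derivatives, as [1] requires.

**Proof of Theorem 1:** Let $\gamma>0$ and consider the open set of states in $\Omega$ with $y_j>y_i$, $|x_j-x_i|<X$ and

$$\max_{0\le r\le X}\big(\beta_j(x_j+r)+\gamma r\big)-\min_{0\le r\le X}\big(\alpha_i(x_i+r)-\gamma r\big)+\gamma|x_j-x_i|<Y. \tag{2.8}$$

Along a safe trajectory from this set, write $(a,b)=z_j-z_i$ and $r_k(t)=x_k(t)-x_k(0)\ge0$. We claim that the inequalities

$$|a|<X,\qquad b>0,\qquad r_i+r_j<X$$

hold for all time. Suppose that one of them first fails at $t^*$. Their non-strict versions hold at $t^*$, so $a^2+pb^2>X^2+pZ^2$ gives $b(t^*)>Z$. The corridor constraints and (2.8) give, at $t^*$,

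$$b<Y-\gamma\big(|a(0)|+r_i+r_j\big).$$

Therefore $|a(0)|+r_i+r_j<(Y-Z)/\gamma=X$. Since $|a|\le|a(0)|+r_i+r_j$, all three inequalities are strict at $t^*$, a contradiction. Thus both vehicles halt. It remains to find states in this open set.

(a) Take $\gamma=\Gamma$. The point $(a,b)=z_j-z_i$ is interior to $D^\Gamma$ and outside $E$. Hence $|b|>Z$ and $|b|+\Gamma|a|<Y$, which imply $|a|<X$. Exchanging $i$ and $j$ if necessary, assume $b>0$.

For each vehicle $k$ choose a smooth function $\psi_k$ with compactly supported derivative, $|\psi_k'|\le\Gamma$ and $\psi_k(x_k)=y_k$. Require also $\psi_j'=-\Gamma$ on $[x_j,x_j+X]$ and $\psi_i'=\Gamma$ on $[x_i,x_i+X]$. Set $\alpha_k=\psi_k-\delta$ and $\beta_k=\psi_k+\delta$, where $0<2\delta<Y-b-\Gamma|a|$. Then (2.8) holds at $w$.

(b) Since $X\to0$ as $\gamma\to0$, we can choose $\gamma>0$ with $\beta'\le-\gamma$ and $\alpha'\ge\gamma$ on $[\hat x-X,\hat x+X]$. Since $Y>L/\sqrt p$, there is $x\in(\hat x-X,\hat x)$ with $L/\sqrt p<\beta(x)-\alpha(x)<Y$. Place $i$ and $j$ in the corridor with $x_i=x_j=x$ and $y_j-y_i>L/\sqrt p$. Place the other vehicles far from them and from each other. The left side of (2.8) then equals $\beta(x)-\alpha(x)<Y$. ◁

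## 3. Cruise Controllers for Roads of Variable Width

Put $q_i=v_i\cos\theta_i$ and $m_i=\tan\theta_i$, so that $\dot x_i=q_i$ and $\dot y_i=q_im_i$. We prescribe $\dot m_i$ and $\dot q_i$, and recover the inputs from

$$u_i=\frac{\dot m_i}{1+m_i^2},\qquad F_i=\frac{\dot q_i+q_im_iu_i}{\cos\theta_i}. \tag{3.1}$$

The design data are:

- constants $\mu,h,\kappa,\tau>0$ and $\bar q\in(v_+,v_{\max}\cos\varphi)$;
- a Lipschitz function $\chi:\mathbb R\to[0,1]$ with $\chi(q)=0$ for $q\le\bar q$ and $\chi(q)=1$ for $q\ge v_{\max}\cos\varphi$;
- an odd non-decreasing function $P\in C^2((-1,1))$ with $P(s)\to+\infty$ as $s\to1^-$.

The function $P$ may vanish on a central interval, in which case the walls act only on vehicles near them. We write $\omega=2v_+/h$.

Following [1], define

$$s_i=\frac{2y_i-\alpha_i-\beta_i}{\beta_i-\alpha_i}\in(-1,1),\qquad g_i=\frac{1+s_i}{2}\beta_i'+\frac{1-s_i}{2}\alpha_i'\in[-\Gamma,\Gamma],$$

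with the boundary functions evaluated at $x_i$. Given a slope limit $\Theta_i\in(\Gamma,\tan\varphi]$ and a target speed $f_i\in[0,v_i^*]$, the *cruise law* is defined for $|m_i|<\Theta_i$ by

$$\dot m_i=-q_i\frac{\Theta_i^2-m_i^2}{\Theta_i}\left(\kappa e_i+P'(s_i)\frac{2(m_i-g_i)}{\beta_i-\alpha_i}\right),\qquad e_i=\operatorname{artanh}\frac{m_i}{\Theta_i}+P(s_i), \tag{3.2}$$

$$\dot q_i=\mu(f_i-q_i)-\chi(q_i)(q_im_iu_i)^+. \tag{3.3}$$

The last term of (3.3) enforces the speed limit and vanishes after a bounded time.

Given slopes $\gamma_{i,j}=\gamma_{j,i}>0$, let $\ell_{i,j}$ be the function (2.6) of the pair with $\gamma=\gamma_{i,j}$. Define the gap, the gap reduced by a time headway, and the look-ahead position:

$$G_{i,j}=x_j-x_i-\ell_{i,j}(y_j-y_i),\qquad W_{i,j}=G_{i,j}-\frac{2q_i}{\mu},\qquad \xi_i=x_i+\frac{q_i}{\mu}. \tag{3.4}$$

Put $\overline G_{i,j}=\max(G_{i,j},G_{j,i})$ and $\overline W_{i,j}=\max(W_{i,j},W_{j,i})$. Then $\overline W_{i,j}\le\overline G_{i,j}$, and $\overline G_{i,j}>0$ exactly when $z_j-z_i\notin D_{i,j}^{\gamma_{i,j}}$. The factor 2 in (3.4) is chosen so that

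$$W_{i,j}=\xi_j-\xi_i-\ell_{i,j}(y_j-y_i)-\frac{q_i+q_j}{\mu},\qquad W_{i,j}-W_{j,i}=2(\xi_j-\xi_i). \tag{3.5}$$

Thus ordering the vehicles by $\xi$ selects the larger of $W_{i,j}$ and $W_{j,i}$ in every pair at once.

The controller consists of three rules.

**(C1) Initialization.** A pair is *locked* if $z_j(0)-z_i(0)\in D^\Gamma_{i,j}$. For any other pair, $\gamma_{i,j}$ is the largest of the numbers $\gamma=\Gamma+2^{-l}(\tan\varphi-\Gamma)$, $l=0,1,\dots$, with $z_j(0)-z_i(0)\notin D^\gamma_{i,j}$. Such a pair is *regular* if $\gamma_{i,j}=\tan\varphi$ and $\overline W_{i,j}(0)>0$, and *critical* otherwise.

Let $\Theta_i$ be the minimum of $\tan\varphi$ and the slopes $\gamma_{i,j}$ of the unlocked pairs containing $i$. Set $T_i=+\infty$ if $i$ belongs to a locked pair, $T_i=0$ if all its pairs are regular, and $T_i=\tau$ otherwise.

**(C2) Initial manoeuvre.** On $[0,T_i)$, vehicle $i$ brakes and straightens:

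$$\dot q_i=-\rho_iq_i,\qquad \dot m_i=-\rho_im_i. \tag{3.6}$$

To specify $\rho_i$, put

- $\Delta_{i,j}=\overline G_{i,j}(0)$ and $R_{i,j}=1+\tan\varphi/\gamma_{i,j}$ for a critical pair;
- $\Delta_{i,j}=d_{i,j}(0)-L_{i,j}$ and $R_{i,j}=\sqrt{1+p_{i,j}\tan^2\varphi}$ for a locked pair.

In both cases $\Delta_{i,j}>0$. The rate $\rho_i$ is the smallest of $\mu,2\mu,3\mu,\dots$ for which the initial state satisfies

$$\frac{2q_i\tan\varphi}{\rho_i}<\min(\beta_i-y_i,\ y_i-\alpha_i),\qquad |m_i|e^{-\rho_i\tau}<\Theta_i \tag{3.7}$$

and, for every critical or locked pair containing $i$,

$$\frac{4R_{i,j}q_i}{\rho_i}\le\Delta_{i,j},\qquad \frac{4q_ie^{-\rho_i\tau}}{\mu}<\Delta_{i,j}. \tag{3.8}$$

**(C3) Cruising.** Let $t_k=k\tau$. On $[t_k,t_{k+1})$, vehicle $j$ *precedes* vehicle $i$ if $(\xi_j,x_j,y_j)$ is lexicographically larger than $(\xi_i,x_i,y_i)$ at time $t_k$. This is a strict total order, because the positions are distinct. For $t\ge T_i$, vehicle $i$ applies (3.2), (3.3) with

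$$f_i=v_i^*\min\Big\{1,\ \min_{j\text{ precedes }i}\ W_{i,j}^+/h\Big\}. \tag{3.9}$$

Only the order is sampled; the gaps in (3.9) are evaluated at the current state.

**Discussion of the controller (C1)–(C3):** (i) A vehicle uses its own state and the values and first derivatives of its boundary functions at its current position. It also uses the relative positions and relative longitudinal speeds of the vehicles with $d_{i,j}\le\lambda$, where

$$\lambda=\max_{i\ne j}\,(L_{i,j}+\bar h)\sqrt{1+p_{i,j}\tan^2\varphi},\qquad \bar h=h+\frac{2v_{\max}}{\mu}+4v_{\max}\tau \tag{3.10}$$

(see Lemma 3). It does not need the corridors or individual set-points of other vehicles. It needs the bound $\Gamma$, a common clock, and memory for the initialization data and the sampled order.

(ii) No manoeuvre takes place when all pairs are regular. Near the boundary of $\Omega_\Gamma$, the manoeuvre can require large inputs.

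(iii) The vehicles of a locked pair are brought safely to a halt, even if the particular road would have let them proceed. Locked pairs occur only for $w(0)\notin\Omega_\Gamma$.

**Theorem 2:** *Assume (2.2), let $\Gamma\in[0,\tan\varphi)$, and let the corridors be $\Gamma$-admissible. For every $w_0\in\Omega$, system (2.1) with controller (C1)–(C3) has a unique solution with $w(0)=w_0$. This solution exists and lies in $\Omega$ for all $t\ge0$. If $w_0\in\Omega_\Gamma$, the following statements also hold.*

*(a) There are constants $c,C>0$, depending on $w_0$ and the data of the system, such that for all $t\ge0$ and $i\ne j$,*

$$v_i(t)\ge c,\qquad d_{i,j}(t)\ge L_{i,j}+c,\qquad |u_i(t)|+|F_i(t)|\le C, \tag{3.11}$$

$$x_i(t)\ge x_i(0)+v_-t-C. \tag{3.12}$$

*(b) If $v_i^*=v^*$ for all $i$, then $v_i(t)\cos\theta_i(t)\to v^*$ and $x_i(t)-v^*t$ has a finite limit as $t\to+\infty$.*

*(c) If, in addition to equal set-points, $\alpha_i$ and $\beta_i$ are constant for large $x$, then $v_i(t)\to v^*$ and $\theta_i(t),u_i(t),F_i(t)\to0$.*

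**Discussion of Theorem 2:** The first assertion is the conclusion of [1, Theorem 2], on the same state space. For $\Gamma=0$ we have $\Omega_\Gamma=\Omega$, so (c) also recovers the limits of the speeds, orientations and inputs in [1, Theorem 3]. Parts (a) and (b) need no straight section of road. By Theorem 1(a), no controller can give (3.11) in all $\Gamma$-admissible corridors under a condition on the initial state that is weaker than (2.7) by more than a null set. The rate $v_-$ in (3.12) cannot be increased without driving the slowest vehicle above its set-point.

We next remove the clock and the memory. Fix $\gamma\in(\Gamma,\tan\varphi]$, take $\gamma_{i,j}=\Theta_i=\gamma$ for all indices, and define

$$\Omega(\gamma,\mu)=\{w\in\Omega:\ |m_i|<\gamma,\ \ \overline W_{i,j}>0\ \text{ for all } i\text{ and } j\ne i\},$$

$$f_i=v_i^*\min\Big\{1,\ \min_{j\ne i}\Big(\overline W_{i,j}/h+K(\xi_i-\xi_j)^+\Big)\Big\}. \tag{3.13}$$

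Then (3.2), (3.3), (3.13) is a static, time-invariant, locally Lipschitz feedback on the open set $\Omega(\gamma,\mu)$.

**Theorem 3:** *Assume (2.2), let the corridors be $\Gamma$-admissible, and let $\gamma\in(\Gamma,\tan\varphi]$, $\eta\in(0,1)$ and*

$$K>\frac{n(\mu+\omega)}{\eta\,v_-}. \tag{3.14}$$

*Then system (2.1) with feedback (3.2), (3.3), (3.13) is forward complete on $\Omega(\gamma,\mu)$. For almost every initial state in $\Omega(\gamma,\mu)$,*

$$\liminf_{t\to+\infty}\frac{x_i(t)}{t}\ge(1-\eta)v_-,\qquad i=1,\dots,n. \tag{3.15}$$

**Discussion of Theorem 3:** (i) For this feedback the initial states leading to a halt do form a null set. As $\mu\to\infty$, the sets $\Omega(\tan\varphi,\mu)$ increase to the set (2.7) with $\tan\varphi$ in place of $\Gamma$.

(ii) The gain condition depends on $n$ but not on the road. The conclusion concerns average speeds, and no pointwise lower bound is claimed.

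(iii) The exceptional set can be non-empty. Two identical vehicles in mirror-symmetric states on a symmetric road remain symmetric, so they cannot pass a section narrower than $L/\sqrt p$. This is the obstruction observed in [1, Section 4.1].

## 4. Examples

### 4.1. *A Bottleneck*

Take two vehicles with the parameters of [1, Section 4.1]: $L=6$, $p=1$, $\varphi=0.45$, $v_{\max}=35$ and $v^*=30$. There the vehicles start side by side at lateral distance 10 and halt. For every $\Gamma<\tan\varphi$ we have $Y<6/\cos(0.45)<6.7$, so this initial state lies in $\Omega_\Gamma$. By Theorem 2, under (C1)–(C3) both vehicles pass the bottleneck and their speeds tend to 30.

Now let $\beta(x)=-\alpha(x)=3.2-0.4x$ on $[-1,2.5]$ and place the vehicles at $(0,-3.1)$ and $(0.2,3.1)$. For $\gamma=0.4$ we have $Y\approx6.462$ and $X\approx2.228$, and the left side of (2.8) equals $6.4$. Although this state is not symmetric, the two vehicles together advance less than $2.23$ along every safe trajectory.

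### 4.2. *Size of the Excluded Set*

The other simulations of [1] use $L=6$ and $p=4.25$. The lateral semi-axis of the collision ellipse is then about $2.91$. For $\Gamma=0.1$ the caps end at $Y\approx2.97$. On such roads, the criterion asks vehicles driving side by side for about 2% more lateral distance than collision avoidance does.

## 5. Proofs

Put $T^*=\mu^{-1}\ln\big(v_{\max}/(\bar q-v_+)\big)$.

**Lemma 1:** *Let vehicle $i$ obey (3.2), (3.3) on an interval $[T,T')$, $T'\le+\infty$, with $|s_i|<1$, $|m_i|<\Theta_i$, $0<v_i<v_{\max}$ and a piecewise continuous $f_i\in[0,v_i^*]$.*

*(i) There are $\bar s<1$, $\bar m_i<\Theta_i$, $\bar v<v_{\max}$ and $C$, independent of $T'$ and $f_i$, such that $|s_i|\le\bar s$, $|m_i|\le\bar m_i$, $v_i\le\bar v$ and $|u_i|+|F_i|\le C$.*

*(ii) If $f_i\ge c\ge0$ on $[t',t)$, then*

$$q_i(t)\ge c\big(1-e^{-\mu(t-t')}\big)+\min(q_i(t'),v_+)\,e^{-\mu(t-t')}. \tag{5.1}$$

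*(iii) For $t\ge T+T^*$ we have $q_i<\bar q$ and $\dot\xi_i=f_i$.*

*(iv) If $x_i(t)\to+\infty$ and $\alpha_i,\beta_i$ are constant for large $x$, then $m_i\to0$ and $u_i\to0$.*

**Proof of Lemma 1:** Omit the index $i$. With $x$ as independent variable, (3.2) becomes

$$\frac{ds}{dx}=\frac{2(m-g)}{\beta-\alpha},\qquad \frac{de}{dx}=-\kappa e,\qquad m=\Theta\tanh\big(e-P(s)\big). \tag{5.2}$$

(i) We have $|e|\le|e(T)|$. Choose $\bar s\in(|s(T)|,1)$ with $P(\bar s)>|e(T)|+\operatorname{artanh}(\Gamma/\Theta)$. At $s=\bar s$ we get $m<-\Gamma\le g$, and at $s=-\bar s$ we get $m>\Gamma\ge g$. Hence $|s|\le\bar s$ and

$$|m|\le\bar m:=\Theta\tanh\big(|e(T)|+P(\bar s)\big).$$

The inputs are then bounded by (3.1)–(3.3).

Let $v^\sharp=v_{\max}\cos\varphi\sqrt{1+\bar m^2}<v_{\max}$. If $v\ge v^\sharp$, then $q\ge v_{\max}\cos\varphi$, so $\chi(q)=1$ and $F\cos\theta\le\mu(f-q)<0$. Thus $v\le\max(v(T),v^\sharp)$.

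(ii) The right side of (5.1) solves $\dot r=\mu(c-r)$ and is at most $v_+<\bar q$. Whenever $q$ is below it, $\chi(q)=0$ and $\dot q\ge\mu(c-q)$. Comparison gives (5.1).

(iii) From $\dot q\le\mu(v_+-q)$ we get $q(t)<v_++v_{\max}e^{-\mu(t-T)}$. This is at most $\bar q$ for $t\ge T+T^*$. Then $\chi(q)=0$ and $\dot\xi=q+\dot q/\mu=f$.

(iv) Let $\delta>0$. For large $x$ we have $g=0$ and $|e|\le\delta$. Then $ds/dx\le-2\Theta\tanh(\delta)/r_{\max}$ whenever $P(s)\ge2\delta$, and the symmetric bound holds whenever $P(s)\le-2\delta$. So $s$ enters the interval $\{|P|\le2\delta\}$ and stays there. Hence $P(s)\to0$ and $m\to0$. Since $P'$ is bounded on $[-\bar s,\bar s]$, (3.2) gives $u\to0$. □

**Lemma 2:** *Along a solution in $\Omega$, suppose that $|m_i|,|m_j|<\gamma_{i,j}$ and $\dot q_i\le\mu(f_i-q_i)$. Then*

$$|\dot G_{i,j}|\le2v_{\max},\qquad \dot W_{i,j}\ge\Big(1-\frac{|m_j|}{\gamma_{i,j}}\Big)q_j-2f_i. \tag{5.3}$$

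**Proof of Lemma 2:** With $\ell'=\ell'_{i,j}(y_j-y_i)$,

$$\dot G_{i,j}=q_j(1-\ell'm_j)-q_i(1-\ell'm_i). \tag{5.4}$$

Since $|\ell'|\le1/\gamma_{i,j}$, both brackets lie in $(0,2)$, and the first is at least $1-|m_j|/\gamma_{i,j}$. Finally, $-2q_i-2\dot q_i/\mu\ge-2f_i$. □

We also use the following consequence of (3.5):

$$\xi_j-\xi_i\ge\Lambda_0:=\max_{k\ne l}L_{k,l}+h+\frac{2v_{\max}}{\mu}\quad\Longrightarrow\quad W_{i,j}>h. \tag{5.5}$$

We write $\xi_{(1)}\ge\dots\ge\xi_{(n)}$ for the look-ahead positions in decreasing order.

**Proof of Theorem 2:**

*Step 1: the manoeuvre.* A manoeuvring vehicle advances less than $q_i(0)/\rho_i$ in the $x$-direction, and $v_i$ and $|m_i|$ do not increase. Its lateral distance from either wall changes by at most $2\tan\varphi$ per unit of $x$. By (3.7) it keeps a positive distance from the walls, and $|m_i|<\Theta_i$ from time $\tau$ on.

Both vehicles of a locked pair manoeuvre forever, and $|\dot d_{i,j}|\le R_{i,j}(q_i+q_j)$. By (3.8), $d_{i,j}\ge L_{i,j}+\Delta_{i,j}/2$.

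Both vehicles of a critical pair manoeuvre on $[0,\tau)$. By (5.4), $\overline G_{i,j}$ changes at a rate of at most $R_{i,j}(q_i+q_j)$. So (3.8) gives $\overline G_{i,j}\ge\Delta_{i,j}/2$ on $[0,\tau]$ and

$$\overline W_{i,j}(\tau)\ge\frac{\Delta_{i,j}}2-\frac2\mu\max\big(q_i(\tau),q_j(\tau)\big)>0.$$

*Step 2: forward completeness.* Call a regular pair *active* for $t\ge0$ and a critical pair *active* for $t\ge\tau$. An active pair satisfies $|m_i|,|m_j|<\gamma_{i,j}$, and $\overline W_{i,j}>0$ when it becomes active. All pairs containing a cruising vehicle are active. Put $f_i=0$ for a manoeuvring vehicle. Since $\rho_i\ge\mu$, every vehicle then satisfies $\dot q_i\le\mu(f_i-q_i)$.

Suppose that the solution exists up to $t_k$, with $\overline W_{i,j}(t_k)>0$ for all active pairs. On $[t_k,t_{k+1})$ the closed loop is a locally Lipschitz autonomous system on the open subset of $\Omega$ where the cruising vehicles have $|m_i|<\Theta_i$.

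Consider an active pair in which $j$ precedes $i$. By (3.5), $W_{i,j}(t_k)=\overline W_{i,j}(t_k)$. By (3.9) and Lemma 2, $\dot W_{i,j}\ge-\omega W_{i,j}^+$. Thus, as long as the solution exists in this interval,

$$\overline G_{i,j}(t)\ge\overline W_{i,j}(t)\ge W_{i,j}(t)\ge\overline W_{i,j}(t_k)\,e^{-\omega\tau}>0. \tag{5.6}$$

A positive lower bound for $\overline G_{i,j}$ confines $z_j-z_i$ to a closed set disjoint from the collision ellipse. It therefore gives a positive lower bound for $d_{i,j}-L_{i,j}$.

The speeds have a positive lower bound on this interval, by (3.6) or by (5.1) with $c=0$. Together with Step 1, Lemma 1(i) and $|\dot x_i|<v_{\max}$, this confines the solution to a compact subset of the domain. It therefore extends to $t_{k+1}$, where the induction hypothesis holds again. This proves the first assertion.

From now on let $w_0\in\Omega_\Gamma$. No pair is locked, so for $t\ge\tau$ all vehicles cruise and all pairs are active.

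*Step 3: uniform bounds.* By Lemma 1(i), $\varepsilon:=\min_j(1-\bar m_j/\Theta_j)$ lies in $(0,1]$. For $t\ge\tau$ and $j$ preceding $i$, Lemma 2 and (5.6) give

$$W_{i,j}>0,\qquad \dot W_{i,j}\ge\varepsilon q_j-\omega W_{i,j}. \tag{5.7}$$

Put $\sigma=\tau/(2n)$ and $h_0=h$, and define for $r=1,\dots,n$

$$c_r=\frac{v_-h_{r-1}}{h}\big(1-e^{-\mu\sigma}\big),\qquad h_r=\frac{\varepsilon c_r}{\omega}\big(1-e^{-\omega\sigma}\big).$$

Since $\omega h=2v_+$, we have $h_r\le h_{r-1}/2$. Both sequences are thus positive and decreasing.

Fix $k\ge1$ and number the vehicles in their order of precedence on $[t_k,t_{k+1})$. We claim that, for each $r$,

$$q_r\ge c_r\ \text{ on }[t_k+(2r-1)\sigma,\,t_{k+1}],\qquad W_{i,r}\ge h_r\ \text{ on }[t_k+2r\sigma,\,t_{k+1}]\ \text{ for all } i>r.$$

Suppose this is known for all smaller indices. Then (3.9) gives $f_r\ge v_-h_{r-1}/h$ on $[t_k+2(r-1)\sigma,t_{k+1})$. This bound also holds for $r=1$, since no vehicle precedes the first. Now (5.1) gives the first inequality of the claim, and (5.7) then gives the second.

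Hence $q_i(t_{k+1})\ge c_n$ and $\overline W_{i,j}(t_{k+1})\ge h_n$ for all indices, however small the speeds and gaps were at $t_k$. Applying (5.1) and (5.6) on the next interval, we obtain

$$v_i(t)\ge q_i(t)\ge c_ne^{-\mu\tau},\qquad \overline G_{i,j}(t)\ge h_ne^{-\omega\tau}\qquad\text{for all } t\ge2\tau.$$

With Lemma 1(i) and the bounds already obtained on $[0,2\tau]$, this proves (3.11).

*Step 4: progress.* Let $\Lambda=\Lambda_0+2v_+\tau$ and $\tilde\xi_i(t)=\xi_i(t)-v_-t$, and define

$$M(t)=\min_r\big(\xi_{(r)}(t)+(r-1)\Lambda\big)-v_-t.$$

Fix $k$ with $t_k\ge\tau+T^*$, so that $\dot\xi_i=f_i\in[0,v_+]$ by Lemma 1(iii). Number the vehicles as in Step 3. We show that

$$\tilde\xi_r(t)\ge M(t_k)-(r-1)\Lambda\qquad\text{for } t\in[t_k,t_{k+1}]. \tag{5.8}$$

This holds at $t_k$ by the definition of $M$. If $r=1$, or if $\xi_{r-1}(t_k)-\xi_r(t_k)\ge\Lambda_0+v_+\tau$, then (5.5) gives $f_r=v_r^*\ge v_-$ throughout the interval, and (5.8) follows. Otherwise,

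$$\tilde\xi_r(t)\ge\tilde\xi_r(t_k)-v_-\tau\ge\tilde\xi_{r-1}(t_k)-\Lambda\ge M(t_k)-(r-1)\Lambda.$$

By (5.8), at least $r$ vehicles satisfy $\tilde\xi_i(t)\ge M(t_k)-(r-1)\Lambda$, for each $r$. Hence $M(t)\ge M(t_k)$ on $[t_k,t_{k+1}]$, and $M$ is bounded below on $[0,\infty)$. Since

$$x_i(t)-v_-t\ge M(t)-(n-1)\Lambda-v_{\max}/\mu,$$

we obtain (3.12).

*Step 5: convergence.* Let all set-points equal $v^*$. For $t\ge\tau+T^*$, the function $\xi_i-v^*t$ has derivative $f_i-v^*\le0$, and it is bounded below by Step 4. It therefore converges, and $v^*-f_i$ is integrable.

The derivatives $\dot W_{i,j}$ are bounded, so $f_i$ has a common Lipschitz constant $C_1>0$ on all sampling intervals. If $v^*-f_i(t)\ge\delta>0$, then $v^*-f_i\ge\delta/2$ on an adjacent interval of length $\min(\tau/2,\delta/(2C_1))$. Integrability thus forces $f_i\to v^*$.

From $\dot q_i=\mu(f_i-q_i)$ we get $q_i\to v^*$ and $\dot q_i\to0$. Since $x_i=\xi_i-q_i/\mu$, this proves (b). Part (c) follows from Lemma 1(iv) and (3.1). □

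The next lemma justifies the sensing radius (3.10).

**Lemma 3:** *Under (C1)–(C3), a pair with $d_{i,j}(0)>\lambda$ is regular. An active pair with $d_{i,j}>\lambda$ at some time of a sampling interval does not affect (3.9) during that interval.*

**Proof of Lemma 3:** Let $0<\gamma\le\tan\varphi$ and suppose that $|a|-\ell^\gamma(b)\le\bar h$. Then $(a,b)$ differs from a point of $D^\gamma$ by a vector $(a',b')$ with $|a'|\le\bar h$ and $|b'|\le\gamma\bar h$. Indeed, if $|b|\le Y$ we move horizontally, and if $|b|>Y$ we move to the nearer of $(0,\pm Y)$. The norm $\sqrt{a^2+pb^2}$ is at most $L\sqrt{1+p\gamma^2}$ on $D^\gamma$. The triangle inequality therefore gives

$$d_{i,j}>\lambda\quad\Longrightarrow\quad\overline G_{i,j}>\bar h. \tag{5.9}$$

Since $\overline W_{i,j}\ge\overline G_{i,j}-2v_{\max}/\mu$, the first claim follows by taking $\gamma=\tan\varphi$.

For the second claim, let $j$ precede $i$ on $[t_k,t_{k+1})$. By (5.3) and (5.9), $\overline G_{i,j}(t_k)>\bar h-2v_{\max}\tau$. Hence $W_{i,j}(t_k)=\overline W_{i,j}(t_k)>h+2v_{\max}\tau$. As $\dot W_{i,j}\ge-2v_+$, we have $W_{i,j}>h$ on the whole interval. □

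By (5.9), vehicles with $d_{i,j}>\lambda$ do not affect (3.13) either.

**Proof of Theorem 3:**

*Step 1: forward completeness.* Along a solution, $\overline W_{i,j}$ is the maximum of two $C^1$ functions. At almost every time its derivative equals that of a function attaining the maximum, say $W_{i,j}$. Then $\xi_j\ge\xi_i$ by (3.5), so (3.13) gives $f_i\le v_+\overline W_{i,j}/h$. By Lemma 2,

$$\frac{d}{dt}\overline W_{i,j}\ge-\omega\overline W_{i,j}\qquad\text{almost everywhere.}$$

With Lemma 1(i) and (ii), this keeps the solution in a compact subset of $\Omega(\gamma,\mu)$ on bounded time intervals. The system is thus forward complete.

*Step 2: reduction to fixed paths.* The initial states violating (3.15) form a Borel set. By Lemma 1(iii), the time-$T^*$ map sends $\Omega(\gamma,\mu)$ into the open forward invariant subset $\Omega'$ where all $q_i<\bar q$. This map has a locally Lipschitz inverse on its image, so preimages of null sets are null. It suffices to treat initial states in $\Omega'$, and we may work locally.

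The path of each vehicle is determined by the $C^1$ system (5.2), which involves neither its speed nor the other vehicles. Near a given state in $\Omega'$, choose $x_i^0$ slightly smaller than $x_i$. Let $\pi_i\in\mathbb R^2$ be the value at $x_i^0$ of the solution of (5.2) through $(x_i,s_i,e_i)$. Then $(\pi_i,x_i,q_i)_{i=1}^n$ are local $C^1$ coordinates.

For fixed $\pi$, the paths are $C^1$ graphs $y_i=\psi_i(x_i)$. They are defined for all $x_i\ge x_i^0$, by the bounds in the proof of Lemma 1(i). The closed loop reduces to

$$\dot x_i=q_i,\qquad \dot q_i=\mu\big(f_i(x,q)-q_i\big) \tag{5.10}$$

on the open forward invariant set

$$O=\{(x,q)\in\mathbb R^{2n}:\ x_i>x_i^0,\ \ 0<q_i<\bar q,\ \ \overline W_{i,j}>0\ \text{ for all } i\text{ and } j\ne i\}.$$

Let $V$ be the vector field of (5.10) and $\Phi_t$ its flow. By Fubini's theorem, it suffices to prove (3.15) for almost every point $\zeta$ of an arbitrary closed ball $Q\subset O$.

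*Step 3: the divergence.* Consider the open set in which some vehicle is slowed although no vehicle is closely ahead of it:

$$B=\bigcup_i\big\{(x,q)\in O:\ f_i<v_i^*,\ \ \xi_j-\xi_i\notin[0,\Lambda_0]\ \text{ for all } j\ne i\big\}.$$

The partial derivatives of $W_{i,j}$, $W_{j,i}$ and $\xi_i-\xi_j$ with respect to $q_i$ are $-2/\mu$, $0$ and $1/\mu$. Hence $\mu\,\partial f_i/\partial q_i\ge-\omega$ almost everywhere.

Near a point of the $i$-th set in the union, (3.5) and (5.5) give

$$f_i=v_i^*\min_{j:\ \xi_j<\xi_i}\big(W_{j,i}/h+K(\xi_i-\xi_j)\big),$$

so $\mu\,\partial f_i/\partial q_i=Kv_i^*$ there. Consequently,

$$\operatorname{div}V\ge-n(\mu+\omega)+Kv_-\mathbf 1_B\qquad\text{almost everywhere in } O. \tag{5.11}$$

*Step 4: time spent in $B$.* Let $S(t,\zeta)=\int_0^t\mathbf 1_B(\Phi_s(\zeta))\,ds$. We claim that, with $C$ independent of $t$,

$$\int_Q\exp\big(Kv_-S(t,\zeta)-n(\mu+\omega)t\big)\,d\zeta\le C(1+t)^n. \tag{5.12}$$

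Fix $t$. Let $V^\delta$ be a standard mollification of $V$ near the compact set $\bigcup_{0\le s\le t}\Phi_s(Q)\subset O$, and let $\Phi^\delta$ be its flow. By Gronwall's inequality, $\Phi^\delta$ is defined on $[0,t]\times Q$ for small $\delta$ and converges there uniformly to $\Phi$ as $\delta\to0$.

For small $\delta$, the set $\Phi_t^\delta(Q)$ therefore lies within distance 1 of $\Phi_t(Q)$. Since $0<\dot x_i=q_i<\bar q$ along (5.10), its volume is at most $C(1+t)^n$. By Liouville's formula, this volume equals

$$\int_Q\exp\Big(\int_0^t\operatorname{div}V^\delta\big(\Phi_s^\delta(\zeta)\big)\,ds\Big)d\zeta.$$

By (5.11), $\operatorname{div}V^\delta\ge-n(\mu+\omega)$. Because $B$ is open, we also have

$$\liminf_{\delta\to0}\operatorname{div}V^\delta\big(\Phi_s^\delta(\zeta)\big)\ge-n(\mu+\omega)+Kv_-\mathbf 1_B(\Phi_s(\zeta)).$$

Two applications of Fatou's lemma give (5.12).

By Markov's inequality, for each positive integer $N$ the set $\{\zeta\in Q:S(N,\zeta)\ge\eta N\}$ has measure at most

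$$C(1+N)^n\exp\big(-(Kv_-\eta-n(\mu+\omega))N\big).$$

These bounds are summable by (3.14). The Borel–Cantelli lemma and the monotonicity of $S$ in $t$ give

$$\limsup_{t\to+\infty}S(t,\zeta)/t\le\eta\qquad\text{for almost every }\zeta\in Q. \tag{5.13}$$

*Step 5: progress.* For each $t$, the preimage under $\Phi_t$ of a hyperplane $\{\xi_i=\xi_j\}$ is null. By Fubini's theorem, for almost every $\zeta$ the numbers $\xi_i(t)$ are distinct at almost every time. Fix such a $\zeta$ that also satisfies (5.13), and put

$$\widehat M(t)=\min_r\big(\xi_{(r)}(t)+2(r-1)\Lambda_0\big).$$

Since $\dot\xi_i=f_i\in[0,v_+]$, this function is Lipschitz and non-decreasing.

At almost every time, the derivative of $\widehat M$ equals $f_i$ for a vehicle $i$ whose rank $r$ attains the minimum. Minimality gives $r=1$ or $\xi_{(r-1)}-\xi_{(r)}\ge2\Lambda_0$. Thus $\xi_j-\xi_i\notin[0,\Lambda_0]$ for all $j\ne i$. If the state is outside $B$, this forces $f_i=v_i^*\ge v_-$. Hence

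$$\widehat M(t)\ge\widehat M(0)+v_-\big(t-S(t,\zeta)\big).$$

Since $x_i(t)\ge\widehat M(t)-2(n-1)\Lambda_0-v_{\max}/\mu$ for every $i$, (5.13) gives (3.15). □

## 6. Conclusions

For corridors with boundary slopes at most $\Gamma$, the set $\Omega_\Gamma$ describes, up to a null set, the initial states from which halting can be avoided whatever the corridors are. A decentralized controller with a common clock and local memory retains the forward completeness of [1] on all of $\Omega$. From $\Omega_\Gamma$ it adds a positive lower bound for all speeds, bounded inputs and, for equal set-points, convergence of the longitudinal speeds. On the smaller set $\Omega(\gamma,\mu)$, a static locally Lipschitz feedback gives a positive average speed for almost every initial state.

We have not determined the exact halting set of an individual road. Our bounds also depend on the initial state and on the number of vehicles, and prescribed actuator limits are not treated.
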